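\documentclass{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Mo}{M^{\circ}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\supp}{supp}

\title[Repulsive Stabilization]{Repulsive Stabilization: Steering Nonholonomic Systems with Nearest-Branch Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Many controllable systems have no continuous stabilizing feedback. A smooth repulsive stabilizing feedback confines the discontinuities to a closed set that trajectories leave at once and do not meet again. Rifford and Tr\'elat constructed such feedbacks for nonholonomic distributions without singular minimizing curves and for the three-dimensional Martinet case. We prove that they exist for every bracket-generating distribution on every connected manifold, with a switching set of Hausdorff codimension at least one. The construction resembles the nearest-branch dynamics of Jore and Liu: we grow a tree of thin branches out of the target, and each state moves to its nearest branch for a generic cost. The method also covers bounded controls, several prescribed attractors, and locally controllable systems with drift.
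\end{abstract}

\maketitle

\section{Introduction}

A feedback law picks one action at each state, and one would like nearby states to receive nearby actions. For many mechanical systems this is incompatible with stabilization. A car can be parked from every position, but no continuous function of its position parks it in an asymptotically stable way \cite{Bro}. The general model is a control-affine system
\begin{equation}\label{eq:system}
\dot x=f(x,u):=f_0(x)+\sum_{i=1}^m u_if_i(x)
\end{equation}
on an $n$-dimensional manifold $M$. In the \emph{nonholonomic} case, $f_0=0$ and the fields $f_1,\dots,f_m$ span a distribution $\Delta$ whose iterated Lie brackets span $TM$. Any two states can then be joined, yet Brockett's obstruction applies whenever $\Delta$ has rank less than $n$.

One response is to let the feedback depend on time \cite{Cor}. Another is to accept discontinuities \cite{CLSS,AB}, in which case the trajectories generally run into them. Rifford \cite{Rif04,Rif05,Rif06} proposed a stronger goal. A \emph{\textbf{smooth repulsive stabilizing}} (SRS) feedback is smooth outside a closed set $S$, and its trajectories avoid $S$ at all positive times. A discrete choice is made only at the initial instant, and afterwards the motion solves a smooth differential equation. Rifford and Tr\'elat \cite{RT} obtained SRS feedbacks when $\Delta$ carries a metric with no nontrivial singular minimizing curve, and for Martinet distributions in dimension three. These hypotheses already fail for the Engel distribution, which describes a car with a steering wheel. To our knowledge, the general problem has remained open: \textit{does every nonholonomic distribution admit a smooth repulsive stabilizing feedback?}

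Our starting point is the bifurcation model of Jore and Liu \cite{JL}, which was introduced to learn problems with several solutions. To make a finite set of branches attracting, they iterate
\begin{equation}\label{eq:JL}
y\mapsto y+\eta(y)\bigl(P(y)-y\bigr),
\end{equation}
where $P(y)$ is the branch nearest to $y$ and $\eta$ is a damping factor that vanishes on the Voronoi switching set. The initial state selects a branch, and the segment to that branch never meets the switching set. The damping therefore removes the discontinuity while freezing only a null set of initial states. This segment invariance is the repulsion property required of an SRS feedback.

We seek the same property for \eqref{eq:system} and consider three questions:
\begin{itemize}
\item[(Q1)] \textbf{Repulsion.} Can the switching set be made repulsive with no assumption on singular curves?
\item[(Q2)] \textbf{Regularity.} Can damping then produce an everywhere smooth feedback with a prescribed finite set of attractors, and how many initial states are lost?
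\item[(Q3)] \textbf{Drift.} Does repulsion survive when the controls are bounded and the system can neither stop nor reverse?
\end{itemize}
Our answers are as follows:
\begin{itemize}
\item \textbf{Repulsion.} Every bracket-generating distribution has a global SRS section, and $\dim_H S\le n-1$ (Theorem~\ref{thm:srs}).
\item \textbf{Regularity.} For every finite target set there is a $C^\infty$ section under which each state either is at rest or converges to a target. The states at rest form a closed set of dimension at most $n-1$ (Theorem~\ref{thm:smooth}).
\item \textbf{Drift.} Bounded SRS feedbacks exist for systems with drift under the Lie algebra rank condition, local controllability at the targets, and a necessary global reachability condition (Theorem~\ref{thm:drift}).
\end{itemize}

Three lines of earlier work are closest to ours. The first derives feedbacks from value functions. The use of a cut locus as a repulsive set is the method of \cite{RT}, and our analysis of the switching set follows the classical theory in \cite{CS}. Slowing a discontinuous feedback near its singular set was also used by Rifford to obtain smooth, almost globally stabilizing feedbacks \cite{Rif04,Rif05}. The second line concatenates local controllers, as in patchy feedbacks \cite{AB} and compositions of funnels \cite{BRK}. Our branches are inward-pointing domains of this kind, but they are joined smoothly and do not cover the state space. The third line concerns genericity. Generic controls are nonsingular \cite{Son,Cor}, and generic distributions of rank at least three have no singular minimizers \cite{CJT06}. For generic systems, singular trajectories are not normal extremals \cite{CJT08}. We need a statement of the last type for a fixed, arbitrary system, and we obtain it by perturbing only the cost.

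Section~\ref{sec:theory} treats (Q1) and (Q2). Section~\ref{sec:drift} states the general theorem and describes the construction. Complete proofs are in Appendices~\ref{app:main} and~\ref{app:damping}.

\section{Theoretical Foundations}\label{sec:theory}

Throughout, $M$ is a connected smooth manifold without boundary, of dimension $n\ge2$, and smooth means $C^\infty$. We fix a nonempty finite set $Z\subset M$ of \emph{targets}. A \emph{solution} of a possibly discontinuous vector field $X$ is a Carath\'eodory solution, that is, a locally absolutely continuous curve with $\dot x(t)=X(x(t))$ for almost every $t\ge0$.

\subsection{Can Every Nonholonomic System Be Stabilized Repulsively?}

The direct analogue of \eqref{eq:JL} is to put a metric on $\Delta$ and follow a shortest admissible path to the nearest target. The natural switching set is then the set where the distance to $Z$ is not smooth.

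Segment invariance fails for this choice. On $\R^3$, take
\[
f_1=\partial_1+x_2^2\,\partial_3,\qquad f_2=\partial_2,\qquad Z=\{0\},
\]
and measure length by $\int|u|$. For $t>0$, the shortest path from $(t,0,0)$ to the origin runs along the first axis. Now consider a path of length $t+e$ from the origin to $(t,0,-h)$, where $h>0$. Its total backward motion in $x_1$ is at most $e/2$, and $x_2^2\le(2te+e^2)/4$ along it. Since $\dot x_3=x_2^2\dot x_1$, we get
\[
h\le e^2(2t+e)/8 .
\]
The distance is therefore not even Lipschitz near $(t,0,0)$, and the whole shortest path lies in the switching set. The axis is a \emph{singular} curve. Changing the metric does not remove such minimizers in general: the characteristic curves of an Engel distribution are locally shortest for every metric \cite{Mon,LS}. Singular arcs also allow two shortest paths to coincide for a while and then separate \cite{MR}.

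Thus (Q1) asks for a different notion of nearest branch, one for which segment invariance holds. The property we want is the following.

\begin{definition}[Smooth repulsive stabilization]\label{def:srs}
Let $S\supset Z$ be closed. A locally bounded Borel vector field $X$ that vanishes on $Z$ is \emph{SRS for $(Z,S)$} if:
\begin{enumerate}[leftmargin=20pt]
\item (Regularity). $X$ is smooth on $M\setminus S$.
\item (Convergence). A solution starts from every point. Every maximal solution is defined on $[0,\infty)$ and converges to a point of $Z$.
\item (Stability). For each $z\in Z$ and each neighborhood $U$ of $z$, all solutions starting sufficiently near $z$ remain in $U$.
\item (Repulsion). Every solution satisfies $x(t)\notin S\setminus Z$ for all $t>0$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:srs}
Let $\Delta$ be a smooth bracket-generating distribution on $M$. There are a closed set $S\supset Z$ with $\dim_H S\le n-1$ and a section $X$ of $\Delta$ that is SRS for $(Z,S)$. Moreover, every solution that starts outside $Z$ satisfies $x(t)\notin S$ for all $t>0$.
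\end{theorem}

For a single target this is the conclusion of \cite{RT}, with the same dimension bound and with no hypothesis on singular curves. The constant solution at the target has to be exempt from repulsion, because Brockett's obstruction forces the target into $S$ when the rank is less than $n$. The distribution need not be analytic, equiregular or generic, and $M$ need not be compact.

\subsection{When Can the Discontinuity Be Removed?}

Since trajectories avoid $S$, we may slow the field down near $S$, as in \eqref{eq:JL}, without stopping any trajectory that starts elsewhere. This answers (Q2).

\begin{theorem}[Smooth multistable feedback]\label{thm:smooth}
Let $\Delta$ be a smooth bracket-generating distribution on $M$. There is a smooth, forward complete section $Y$ of $\Delta$ such that:
\begin{enumerate}[leftmargin=20pt]
\item The zero set $S$ of $Y$ contains $Z$ and satisfies $\dim_H S\le n-1$.
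\item Every $z\in Z$ is Lyapunov stable.
\item $M\setminus S$ is a disjoint union of nonempty open sets $\mathcal A_z$, $z\in Z$, and every orbit in $\mathcal A_z$ converges to $z$.
\end{enumerate}
\end{theorem}

The dimension bound cannot be lowered in general. If there are at least two targets, then $S$ disconnects $M$ and so has dimension at least $n-1$.

\section{Stabilizing Without Reversibility: Systems with Drift}\label{sec:drift}

Both theorems follow from our answer to (Q3).

\textbf{Basic formulation.} Let $f_0,\dots,f_m$ be smooth vector fields, not necessarily independent. Let $\B$ be the closed unit ball of $\R^m$. A \emph{trajectory} is a solution of \eqref{eq:system} with a measurable control taking values in $\B$. We assume:
\begin{enumerate}[label=(A\arabic*),leftmargin=30pt]
\item The Lie algebra generated by $f_0,\dots,f_m$ spans $T_xM$ for every $x\in M$.
\item For each $z\in Z$, we have $f_0(z)=0$. Moreover, every neighborhood $U$ of $z$ contains a neighborhood $U'$ of $z$ such that any point of $U'$ can be steered to any other by a trajectory in $U$.
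\item Every point of $M$ can be steered into every neighborhood of $Z$.
\end{enumerate}

\begin{theorem}\label{thm:drift}
Under \textup{(A1)--(A3)}, there are a closed set $S\supset Z$ with $\dim_H S\le n-1$ and a Borel feedback $\kappa:M\to\B$, smooth on $M\setminus S$, such that $f(\cdot,\kappa(\cdot))$ is SRS for $(Z,S)$. Every maximal solution reaches a target in finite time and stays there.
\end{theorem}

Assumption (A3) is necessary for the conclusion. The second part of (A2) holds whenever the system and its time reversal are small-time locally controllable at $z$. In the nonholonomic case, (A2) and (A3) follow from the Chow--Rashevskii theorem.

\textbf{What are the branches?} Near each target, a narrow family of short extremals forms a funnel whose tip is the target. We extend the funnel backward by thin tubes, and we call the resulting branched domain a \emph{trap}. A smooth feedback on the trap points inward along its boundary and leads to the targets. We add tubes until every state can enter the trap after a very short trip.

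\textbf{Why is a branch easier to aim at than a point?} Each state outside the trap follows a cheapest path to it. At every boundary point some admissible velocity points strictly inward, so the maximum principle has no abnormal multiplier. Hence all cheapest paths belong to one smooth family of extremals, whatever the singular curves of the system are. These paths are too short to reach the tips.

\textbf{Why does the nearest branch stay nearest?} Segment invariance could still fail if an extremal contained a singular arc. Such an arc imposes infinitely many independent conditions on the derivatives of the cost, while only finitely many parameters are available to satisfy them. A generic cost therefore has no such arcs. For that cost, cheapest paths neither split nor pass through focal points, and the switching set is repulsive.

\section{Conclusions}

Every nonholonomic distribution admits a global smooth repulsive stabilizing section. Singular minimizers obstruct the feedback that follows shortest paths to the target, but they do not obstruct one that lets each initial state choose among many nearby branches. The construction also applies with drift and bounded controls, and without drift it can be damped to a smooth feedback with prescribed attractors. It is an existence result and gives no convergence rate. We do not know whether local controllability in (A2) can be weakened to asymptotic controllability.

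\appendix

\section{Proof of Theorem \ref{thm:drift}}\label{app:main}

Assume (A1)--(A3), and fix a complete Riemannian metric on $M$. Put
\[
\Mo:=M\setminus Z,\qquad \rho(x):=\operatorname{dist}(x,Z).
\]
For $x\in\Mo$, let $Q(x)$ be the closed ball of radius $\rho(x)/10$ about $x$. It is a compact subset of $\Mo$ on which $0.9\rho(x)\le\rho\le1.1\rho(x)$. Define the positive continuous function
\[
\tau(x):=\frac{\rho(x)}{40\,\bigl(1+\max_{Q(x)\times\B}|f|\bigr)} .
\]
Every trajectory from $x$ stays in $Q(x)$ up to time $4\tau(x)$. In coordinates, $\partial_xf$ denotes the derivative of $f$ with $u$ held fixed.

\subsection{A generic cost}

Let $c=(a,b):M\to\R\times\R^m$ be smooth, with
\begin{equation}\label{eq:admissible}
\sup|a-3|<\tfrac12,\qquad \sup|b|<\tfrac12 .
\end{equation}
The \emph{cost} of a trajectory is the time integral of
\[
L(x,u):=a(x)+\ip{b(x)}{u}-\sqrt{1-|u|^2}\ \in[1,4].
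\]
For $p\in T_x^*M$, put $w_i(x,p):=\ip{p}{f_i(x)}+b_i(x)$ for $1\le i\le m$. The function $u\mapsto\ip{p}{f(x,u)}+L(x,u)$ has the unique minimizer
\[
\hat u(x,p)=\mu(w),\qquad \mu(w):=-\frac{w}{\sqrt{1+|w|^2}},
\]
on $\B$, and its minimum is
\[
H(x,p)=a(x)+\ip{p}{f_0(x)}-\sqrt{1+|w|^2}.
\]
The map $\mu$ is a diffeomorphism of $\R^m$ onto $\Int\B$. The function $H$ is smooth and concave in $p$, and $H(x,0)\ge1$. Also, $\ip{\xi}{H_{pp}\xi}=0$ if and only if $\ip{\xi}{f_i}=0$ for all $i\ge1$.

Let $\Phi_t$ be the Hamiltonian flow of $H$. An \emph{extremal} is an orbit of $\Phi_t$ in $\{H=0\}$. In coordinates it satisfies
\begin{equation}\label{eq:extremal}
\dot x=f(x,\hat u),\qquad
\dot p=-\partial_xf(x,\hat u)^{\top}p-da-\sum_{i=1}^m\hat u_i\,db_i .
\end{equation}
Along an extremal,
\begin{equation}\label{eq:speed}
\ip{p}{\dot x}=-L(x,\hat u)\le-1,
\end{equation}
and in particular $\dot x\ne0$.

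\begin{definition}[Singular arc]
A trajectory $(x,u)$ on an interval of positive length is \emph{singular} if there is a nonzero solution of
\begin{equation}\label{eq:adjoint}
\dot\xi=-\partial_xf(x,u)^{\top}\xi
\end{equation}
such that $\ip{\xi}{f_i(x)}\equiv0$ for $i=0,\dots,m$.
\end{definition}

\begin{lemma}[Generic nonsingularity]\label{lem:generic}
There is a smooth $c$ satisfying \eqref{eq:admissible} for which no extremal contains a singular arc.
\end{lemma}

\begin{proof}
\textbf{Step 1: A singular arc satisfies a nontrivial relation.}
Suppose an extremal has a singular arc with covector $\xi$. For any vector field $Y$,
\[
\frac{d}{dt}\ip{\xi}{Y}=G:=\ip{\xi}{[f_0,Y]}+\ip{\hat u}{\gamma},
\qquad
\gamma:=\bigl(\ip{\xi}{[f_i,Y]}\bigr)_{i=1}^m .
\]
By (A1), some right-nested bracket of $f_0,\dots,f_m$ has a pairing with $\xi$ that is not identically zero. Choose a shortest one. Its length is at least two, so it has the form $[f_j,Y]$ with $\ip{\xi}{Y}\equiv0$. For this $Y$ we have $G\equiv0$. Moreover, $\gamma\ne0$ at some time. Otherwise $G\equiv0$ would give $\ip{\xi}{[f_i,Y]}\equiv0$ for every $i\ge0$, including $i=j$.

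\textbf{Step 2: Its derivatives are independent conditions on $c$.}
Fix a chart and a bracket $Y$. For any smooth $c$, equations \eqref{eq:extremal} and \eqref{eq:adjoint}, with $u=\hat u$, define a vector field $D_c$ in the $3n$ variables $\zeta=(x,p,\xi)$. Put $G_k:=D_c^kG$. This is a smooth function of $\zeta$ and of the $k$-jet of $c$ at $x$. Let $N:=3n+1$, and write $v:=f(x,\hat u)$. Call $\zeta$ \emph{bad} for $c$ if
\[
v\ne0,\qquad\gamma\ne0,\qquad G_1=\dots=G_N=0 .
\]
By Step 1, a singular extremal arc produces a bad point for some chart and some $Y$.

Set $\omega:=D\mu(w)^{\top}\gamma$ and $e:=\sum_i\omega_if_i(x)$. Up to terms that involve no derivative of $c$,
\[
D_cw_i=db_i(v)-\Bigl(da+\sum_j\hat u_j\,db_j\Bigr)(f_i),
\qquad G_1=\ip{\omega}{D_cw}.
\]
By induction, for $k\ge1$,
\begin{equation}\label{eq:top}
G_k=\sum_i\omega_i\,D^kb_i[v,\dots,v]
-\Bigl(D^ka+\sum_j\hat u_jD^kb_j\Bigr)[e,v,\dots,v]+R_k,
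\end{equation}
where $R_k$ depends only on $\zeta$ and the $(k-1)$-jet of $c$. Indeed, for $k\ge2$, derivatives of order $k$ enter $D_cG_{k-1}$ only when those of order $k-1$ are differentiated in the direction $v$.

Suppose $v\ne0$ and $\gamma\ne0$, so that $\omega\ne0$. Then \eqref{eq:top} is a nonconstant affine function of $(D^ka,D^kb)$. If $e\neq0$, vary $D^ka$ by $\ell^{\otimes k}$, where $\ell$ is a linear form with $\ell(e)\ell(v)\ne0$. If $e=0$, vary $D^kb$ by $\omega\,\ell^{\otimes k}$ with $\ell(v)\ne0$.

Let $\Pi$ be the space of $\R^{1+m}$-valued polynomials of degree at most $N$ in the chart, and replace $c$ by $c+q$ with $q\in\Pi$. The dependence in \eqref{eq:top} is triangular, so $(\zeta,q)\mapsto(G_1,\dots,G_N)$ is a submersion on the open set $\{v\ne0,\ \gamma\ne0\}$. Its zero set there is a manifold of dimension $\dim\Pi-1$, whose projection to $\Pi$ is Lebesgue null. Hence, for almost every $q$, the function $c+q$ has no bad point over the chart.

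\textbf{Step 3: Globalization.}
Consider the Fr\'echet space of bounded smooth maps $c$, with the topology of uniform convergence together with $C^\infty$ convergence on compact sets. Fix a compact subset $K$ of a chart, a bracket $Y$ and an integer $r\geq1$. Consider those $c$ that have no bad point with
\[
x\in K,\qquad |p|,|\xi|\le r,\qquad |v|,|\gamma|\ge1/r .
\]
This set is open by compactness. It is dense by Step 2: add a small generic $q$, multiplied by a cutoff equal to $1$ near $K$. Countably many triples $(K,Y,r)$ account for all singular extremal arcs. By Baire's theorem, the intersection of the corresponding sets meets the open set \eqref{eq:admissible}.
\end{proof}

We fix such a cost for the rest of the proof.

\begin{lemma}[No splitting, and local reachability]\label{lem:consequences}\leavevmode
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=22pt]
\item Two extremals with the same state and control on an interval of positive length coincide.
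\item Suppose an extremal runs from $x$ to $x_1$ in positive time with cost $\ell$. There is a smooth function $\chi$ near $x_1$ such that $\chi(x_1)=\ell$ and each $\chi(x')$ is the cost of a trajectory from $x$ to $x'$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The difference $\xi$ of the covectors solves \eqref{eq:adjoint}. Injectivity of $\mu$ gives $\ip{\xi}{f_i}=0$ for $i\ge1$, and then $H=0$ gives $\ip{\xi}{f_0}=0$. By Lemma~\ref{lem:generic}, $\xi=0$.

(b) Let the time interval be $[0,t_1]$. The control is smooth with values in $\Int\B$, so we may vary it by any smooth $\delta u$ and vary the final time by $\delta t$. For a solution $\xi$ of \eqref{eq:adjoint}, the first variation of the endpoint pairs with $\xi(t_1)$ to give
\[
\int_0^{t_1}\sum_i\delta u_i\ip{\xi}{f_i}\,dt+\delta t\,\ip{\xi(t_1)}{\dot x(t_1)} .
\]
If this vanishes for all variations, then $\ip{\xi}{f_i}\equiv0$ for $i\ge1$. The function $\ip{\xi}{\dot x}$ has derivative $\sum_i\dot u_i\ip{\xi}{f_i}=0$ and vanishes at $t_1$, so also $\ip{\xi}{f_0}\equiv0$. Thus $\xi=0$. Consequently some $n$-parameter family of variations maps diffeomorphically onto a neighborhood of $x_1$. Let $\chi$ be the cost along this family.
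\end{proof}

\subsection{Construction of branches}

\begin{definition}[Trap]
A \emph{trap} is a relatively closed $n$-dimensional smooth submanifold with boundary $T\subset\Mo$, together with a smooth map $\kappa_T:T\to\Int\B$, such that:
\begin{enumerate}[leftmargin=20pt]
\item $f(\cdot,\kappa_T)$ points strictly into $T$ along $\partial T$;
\item every orbit of $f(\cdot,\kappa_T)$ in $T$ converges to a target in finite time.
\end{enumerate}
The trap is \emph{stable} if for every $\varepsilon>0$ there is $\delta>0$ such that its orbits starting in $\{\rho<\delta\}$ stay in $\{\rho<\varepsilon\}$. It \emph{covers} $x\in\Mo$ if $x$ can be steered into $\Int T$ in time less than $\tau(x)$.

A trap $T'\supset T$ is an \emph{enlargement of $T$ in} an open set $G\subset M$ if $\kappa_{T'}=\kappa_T$ on $T$ and $T'\setminus T$ lies in a compact subset of $G\setminus Z$.
\end{definition}

Boundaries are taken in $\Mo$, so the targets are not boundary points. A trap has a smooth defining function $\varphi:\Mo\to\R$, with $T=\{\varphi\le0\}$, $\partial T=\{\varphi=0\}$ and $d\varphi\ne0$ on $\partial T$. The map $\kappa_T$ extends smoothly to a map $\Mo\to\Int\B$. If a sequence of successive enlargements takes place in a family of sets that is locally finite in $\Mo$, then its union is again a trap.

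\begin{lemma}[Initial funnels]\label{lem:seed}
There is a stable trap $T_0$ whose interior accumulates at every target.
\end{lemma}

\begin{proof}
We construct one funnel in a small chart about each $z\in Z$, with disjoint charts and $z=0$. By (A1) and $f_0(z)=0$, some $f_i(z)$ is nonzero. So $H(z,\cdot)$ takes negative values, and $\mathcal P:=\{p:H(z,p)=0\}$ is nonempty. By \eqref{eq:speed}, it is a smooth hypersurface. Fix $p_0\in\mathcal P$, and let $E_z(p,t)$ be the state component of $\Phi_{-t}(z,p)$. We show that $E_z$ embeds $\mathcal D\times(0,t_0)$ in $\Mo$, for some neighborhood $\mathcal D\subset\mathcal P$ of $p_0$ and some $t_0>0$.

\textbf{Step 1: Calibration.}
For $p\in\mathcal P$ near $p_0$, the hyperplane $\{\ip{p}{x}=0\}$ is noncharacteristic at $(z,p)$, by \eqref{eq:speed}. The method of characteristics gives a smooth function $W_p$, vanishing on this hyperplane, with
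\[
H(x,dW_p(x))=0,\qquad dW_p(z)=p .
\]
The construction is smooth in $p$. So for small $\mathcal D$, all $W_p$ with $p\in\mathcal D$ are defined on one neighborhood $U$ of $z$. Choose $t_0$ so that all the arcs under consideration stay in $U$. The extremal ending at $(z,p)$ lies in the graph of $dW_p$.

By the definition of $H$, a trajectory in $U$ from $x$ to $z$ costs at least $W_p(x)$. Equality holds exactly when its control is $\hat u(\cdot,dW_p)$ almost everywhere. In particular $W_p(E_z(p,t))\ge t$, so $E_z(p,t)\ne z$ for $t>0$.

\textbf{Step 2: Injectivity.}
Suppose $E_z(p,t)=E_z(p',t')$. Applying Step 1 to $W_p$ and to $W_{p'}$ shows that the two arcs have equal cost. Hence both follow the smooth feedback $\hat u(\cdot,dW_p)$ from the same point. Since $W_p$ strictly decreases along this orbit, $t=t'$. Lemma~\ref{lem:consequences}(a) gives $p=p'$.

\textbf{Step 3: Immersion.}
Let $(\delta p_0,\delta t)$ lie in the kernel of $dE_z$ at $(p,t)$. Let $(\delta x,\delta p)$ solve the linearized Hamiltonian system on $[-t,0]$, with value $(0,\delta p_0)$ at time $0$. Then $dH(\delta x,\delta p)\equiv0$ and $\delta x(-t)=\delta t\,\dot x(-t)$. Write $W=W_p$, and put
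\[
\xi:=\delta p-D^2W\,\delta x,\qquad A:=D_x\bigl[H_p(x,dW(x))\bigr].
\]
Differentiating the identity $H(x,dW)=0$ once and twice gives
\[
\ip{\xi}{\dot x}=0,\qquad \dot\xi=-A^{\top}\xi,\qquad \delta\dot x=A\,\delta x+H_{pp}\xi .
\]
Thus $\ip{\xi}{\delta x}$ has derivative $\ip{\xi}{H_{pp}\xi}\le0$, and it vanishes at both ends. It follows that $\ip{\xi}{f_i}\equiv0$ for $i\ge1$, and then $\ip{\xi}{f_0}\equiv0$. The range of $A-\partial_xf$ lies in the span of $f_1,\dots,f_m$, so $\xi$ solves \eqref{eq:adjoint}. Lemma~\ref{lem:generic} gives $\xi=0$. Hence $\delta p_0=\xi(0)=0$, so $\delta x\equiv0$ and $\delta t=0$.

\textbf{Step 4: The funnel.}
Take coordinates $q$ on $\mathcal D$ centered at $p_0$, and a small $\lambda>0$. The set
\[
E_z\bigl(\{0<t\le\lambda-|q|^2\}\bigr)
\]
has smooth boundary in $\Mo$, and its union with $z$ is compact. Give it the feedback $\hat u(\Phi_{-t}(z,p))$. The closed-loop field is $-\partial_t$. It points inward and brings $E_z(p,t)$ to $z$ in time $t$. If points of the funnel tend to $z$, then their $t$-coordinates tend to $0$, by compactness and Step 1. This proves stability. The interior contains $E_z(p_0,t)$ for all small $t>0$.
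\end{proof}

\begin{lemma}[Adding a branch]\label{lem:finger}
Let $T$ be a trap and $G\subset\Mo$ open. Suppose $y$ can be steered to $T$ within $G$ by a piecewise constant control with values in $\Int\B$. Then $T$ has an enlargement $T'$ in $G$ with $y\in\Int T'$.
\end{lemma}

\begin{proof}
Treating the pieces from last to first, we may assume that the control is a constant $v$. We may also assume $y\notin\Int T$. Extend $\kappa_T$ to $\Mo$.

\textbf{Step 1: A smooth feedback from $y$ to $T$.}
We find a smooth $\tilde\kappa:\Mo\to\Int\B$, equal to $\kappa_T$ on $T$, whose orbit from $y$ reaches $\partial T$ within $G$. If $y\in\partial T$, take $\tilde\kappa=\kappa_T$. Otherwise, let $\alpha$ be the orbit of $f(\cdot,v)$ from $y$, up to its first point $y_1$ in $T$. Choose open neighborhoods $U'\subset U\subset G$ of $y_1$ such that $d\varphi(f(\cdot,\kappa_T))<0$ on $U$ and the $\kappa_T$-orbits from $U'$ reach $T$ within $U$.

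By Sard's theorem, there is a regular value $h\in(0,\varphi(y))$ of $\varphi\circ\alpha$, so small that the first point $y_h$ of $\alpha$ on $\{\varphi=h\}$ lies in $U'$. Both $f(\cdot,v)$ and $f(\cdot,\kappa_T)$ strictly decrease $\varphi$ at $y_h$. For $0<\varepsilon<h$, take a smooth $\theta:\R\to[0,1]$ equal to $0$ on $(-\infty,h-\varepsilon]$ and to $1$ on $[h,\infty)$. Set
\[
\tilde\kappa:=\theta(\varphi)\,v+(1-\theta(\varphi))\,\kappa_T .
\]
The new orbit follows $\alpha$ up to $y_h$. Near $y_h$, all convex combinations of the two fields decrease $\varphi$ at a rate bounded away from zero. So for small $\varepsilon$ the orbit reaches $\{\varphi=h-\varepsilon\}$ inside $U'$. It then follows $\kappa_T$ to $\partial T$.

\textbf{Step 2: Thickening.}
Suppose this orbit arrives at $y_2\in\partial T$ at time $t_2$. For $y'\in\partial T$, let $\Theta(y',t)$ be the time $-t$ flow of $f(\cdot,\tilde\kappa)$ in $\Mo$. By transversality, $\Theta$ is a local diffeomorphism on its open domain. It is injective because an orbit meets $\partial T$ at most once. In the image of $\Theta$, the trap is $\{t\le0\}$ and the field is $-\partial_t$.

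Choose a smooth $\beta:\partial T\to[0,\infty)$ with compact support near $y_2$ and $\beta(y_2)>t_2$. Choose it so that $\Theta(y',t)$ is defined and lies in $G$ whenever $y'\in\supp\beta$ and $0\le t\le\beta(y')$. Let $T'$ be the union of $T$ with this compact set, and give it the feedback $\tilde\kappa$. Its boundary is the smooth graph $\{t=\beta(y')\}$, along which $-\partial_t$ points inward. Every new orbit enters $T$ in finite time, and $y=\Theta(y_2,t_2)\in\Int T'$.
\end{proof}

\begin{lemma}[Covering a compact set]\label{lem:cover}
Let $T$ be a trap, $K\subset\Mo$ compact, and $G\subset M$ open. Suppose every point of an open set $K'\supset K$ can be steered into $\Int T$ within $G$. Then some enlargement of $T$ in $G$ covers every point of $K$.
\end{lemma}

\begin{proof}
Fix $x\in K$. The fields $f(\cdot,v)$ with $v\in\Int\B$ are bracket-generating by (A1). By Krener's theorem \cite{Kre}, there are $v_1,\dots,v_n\in\Int\B$ such that
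\[
(t_1,\dots,t_n)\mapsto e^{t_nf(\cdot,v_n)}\circ\dots\circ e^{t_1f(\cdot,v_1)}(x)
\]
has rank $n$ at some positive times below any prescribed bound. The inverse function theorem with parameters gives a neighborhood $N_x$ of $x$ and a nonempty open set $O_x\subset K'$ with the following property: every $x'\in N_x$ can be steered to every point of $O_x$ in time less than $\tau(x')$. Finitely many $N_x$ cover $K$. It therefore suffices to enlarge the trap so that its interior meets one given $O_x$, and then to repeat.

Take $y\in O_x$ and a control that steers it into $\Int T$ within $G$. By approximation in $L^1$, we may take the control piecewise constant with values in $\Int\B$. The same control works for all $y'$ near $y$. Its flow maps are local diffeomorphisms, so the points $y'$ whose trajectory meets $Z$ lie on countably many smooth curves. Since $n\ge2$, some $y'\in O_x$ near $y$ has a trajectory in $G\setminus Z$. Apply Lemma~\ref{lem:finger} to it.
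\end{proof}

A new branch merges into the first older branch that it meets. A long chain of such mergers could lead away from a target, so the order of construction matters for stability.

\begin{lemma}[A stable trap covering every state]\label{lem:dense}
There is a stable trap $T$ that covers every point of $\Mo$.
\end{lemma}

\begin{proof}
Start with $T_0$ from Lemma~\ref{lem:seed}.

\textbf{Step 1: Separated shells.}
Choose $s_1\in(0,1)$ so that the balls of radius $s_1$ about the targets are disjoint. Given $s_k$, use (A2) to choose $r_k\in(0,s_k/4)$ such that any two points within $2r_k$ of the same target can be joined within $\{\rho<s_k\}$. Since $\Int T_0$ accumulates at each target, Lemma~\ref{lem:cover} gives an enlargement in $\{\rho<s_k\}$ that covers
\[
A_k:=\{r_k/2\le\rho\le r_k\}.
\]
Choose $s_{k+1}\in(0,r_k/4)$ so small that this enlargement takes place in $G_k:=\{s_{k+1}<\rho<s_k\}$. The sets $G_k$ are pairwise disjoint and locally finite in $\Mo$. Let $T_1$ be the union of these enlargements.

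\textbf{Step 2: The gaps between shells.}
For $k\ge1$, put
\begin{gather*}
K_k:=\{r_{k+1}\le\rho\le r_k/2\},\qquad K_k':=\{0.9r_{k+1}<\rho<0.6r_k\},\\
G_k':=\{0.8r_{k+1}<\rho<0.7r_k\}.
\end{gather*}
A point $x\in K_k'\cap(A_k\cup A_{k+1})$ can be steered into $\Int T_1$ within $Q(x)\subset G_k'$. Any other point of $K_k'$ lies in $K_k$, and by (A3) it can be steered within $K_k$ to such an $x$. So Lemma~\ref{lem:cover} gives an enlargement in $G_k'$ that covers $K_k$. The sets $G_k'$ are also pairwise disjoint and locally finite in $\Mo$. The union $T_2$ of these enlargements covers $\{0<\rho\le r_1\}$.

\textbf{Step 3: The remaining states.}
Let $d_0:=r_1$ and $d_j:=j$ for $j\ge1$. Suppose the current trap covers $\{0<\rho\le d_j\}$. Every point of $\{\rho>0.9d_j\}$ can be steered into its interior within $\{\rho>0.8d_j\}$: use (A3) until $\rho\le d_j$ for the first time, and then use a covering trajectory. Lemma~\ref{lem:cover} gives an enlargement in $\{\rho>0.8d_j\}$ that covers the compact set $\{d_j\le\rho\le d_{j+1}\}$. These enlargements are locally finite. Their union $T$ covers $\Mo$ and agrees with $T_2$ near $Z$.

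\textbf{Step 4: Stability.}
An orbit of $T$ that starts near $Z$ passes through $T_2\setminus T_1$, then $T_1\setminus T_0$, then $T_0$. The first two parts may be empty. The first part is connected, so it lies in a single $G_k'$. As the starting point tends to $Z$, this index $k$ tends to infinity, so the supremum of $\rho$ on the first part tends to zero. The same argument with the sets $G_k$ applies to the second part. The third part is controlled by the stability of $T_0$.
\end{proof}

\subsection{Nearest-branch selector}

Fix $T$ from Lemma~\ref{lem:dense}, with defining function $\varphi$. Put $\Sigma:=\partial T$ and $\Omega:=\Mo\setminus T$. For $x\in\Mo$, let $V(x)$ be the infimum of the costs of trajectories from $x$ to $T$. A trajectory attaining it is a \emph{minimizer}. Since $L\ge1$, a minimizer meets $T$ only at its endpoint.

For $y\in\Sigma$, the function $s\mapsto H(y,s\,d\varphi(y))$ is concave and positive at $0$. It tends to $-\infty$ as $s\to+\infty$, because $f(y,\kappa_T(y))$ points inward. So it has a unique positive zero $s(y)$. This zero is simple and hence smooth in $y$. On the open subset of $\Sigma\times\R$ where the flow exists, define
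\[
\bigl(E(y,t),P(y,t)\bigr):=\Phi_{-t}\bigl(y,s(y)\,d\varphi(y)\bigr),
\qquad
J(y,t):=\int_0^t\ip{P}{\partial_tE}(y,t')\,dt' .
\]
By \eqref{eq:speed}, for $t\ge0$ the number $J(y,t)$ is the cost of the extremal from $E(y,t)$ to $y$. The same equation shows that $dE$ is invertible on $\Sigma\times\{0\}$. We also have
\begin{equation}\label{eq:dJ}
dJ=\ip{P}{dE}.
\end{equation}
Indeed, $\ip{P}{\partial_yE}-\partial_yJ$ vanishes at $t=0$, and its $t$-derivative is $\partial_y[H(E,P)]=0$.

\begin{definition}[Optimal parameters and regular points]
A pair $(y,t)$ with $t\ge0$ is an \emph{optimal parameter} of $x\in\Omega\cup\Sigma$ if $E(y,t)=x$ and $J(y,t)=V(x)$. The point $x$ is \emph{regular} if it has exactly one optimal parameter and $dE$ is invertible there. Let $\mathcal R$ be the set of regular points.
\end{definition}

\begin{lemma}[Existence and compactness]\label{lem:optimal}\leavevmode
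\begin{enumerate}[label=\textup{(\alph*)},leftmargin=22pt]
\item Every $x\in\Omega$ has a minimizer. Each minimizer stays in $Q(x)$ and is the extremal of an optimal parameter.
\item If $x_k\to x$ in $\Omega\cup\Sigma$, then $V(x_k)\to V(x)$, and any optimal parameters of the $x_k$ have a subsequence converging to an optimal parameter of $x$.
\item $\mathcal R$ contains $\Sigma$ and is relatively open in $\Omega\cup\Sigma$. Locally on $\mathcal R$, we have $V=J\circ E^{-1}$ and $dV=P\circ E^{-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $T$ covers $x$ and $L\le4$, we have $V(x)<4\tau(x)$. Since $L\ge1$, all nearly optimal trajectories last less than $4\tau(x)$ and so stay in $Q(x)$. The dynamics is affine in $u$, the cost is continuous and convex in $u$, and $\B$ and $T\cap Q(x)$ are compact. Weak compactness of the controls and lower semicontinuity of the cost give a minimizer.

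We apply the Pontryagin principle with free final time and terminal constraint $\varphi\le0$ \cite[Chapter~22]{Cla}. It gives $p^0\in\{0,1\}$ and a covector $p(t)$, with $(p^0,p)\ne0$, such that:
\begin{itemize}
\item $\dot p=-\partial_xf^{\top}p-p^0\partial_xL$;
\item the control minimizes $\ip{p}{f}+p^0L$ over $\B$ almost everywhere, and the minimum is identically zero;
\item at the endpoint $y\in\Sigma$, $p=s\,d\varphi(y)$ with $s\ge0$.
\end{itemize}
If $p^0=0$, then $s>0$, and the control $\kappa_T(y)$ makes the minimum negative at the endpoint. This is impossible, so $p^0=1$. Hence the minimizer is an extremal and $s=s(y)$.

(b) A trajectory ending in $T$ can be prolonged into $\Int T$ at arbitrarily small cost, and its control then works for nearby initial points. So $V$ is upper semicontinuous. Let $(y_k,t_k)$ be optimal for $x_k$. The times $t_k\le V(x_k)$ are bounded, and the minimizers stay in a compact subset of $\Mo$. Their covectors are bounded, by \eqref{eq:extremal} and Gr\"onwall's inequality. Hence a subsequence converges to some $(y,t)$ in the domain of $E$, with $E(y,t)=x$ and
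\[
V(x)\le J(y,t)=\lim V(x_k)\le V(x).
\]
This applies to every subsequence, which proves both claims.

(c) The only optimal parameter of $y\in\Sigma$ is $(y,0)$, so $\Sigma\subset\mathcal R$. If $x$ is regular, then by (b) the optimal parameters of nearby points lie in a neighborhood on which $E$ is a diffeomorphism. These points are regular and $V=J\circ E^{-1}$ there. The formula for $dV$ follows from \eqref{eq:dJ}.
\end{proof}

The next lemma is the counterpart of the Voronoi-segment invariance in \cite{JL}.

\begin{lemma}[Segment invariance]\label{lem:segment}
Let $(y,t_*)$ be an optimal parameter of $x\in\Omega$. For every $t\in[0,t_*)$, the point $x_t:=E(y,t)$ is regular, with optimal parameter $(y,t)$. Moreover, there is a smooth function $\psi\ge V$ near $x$ with $\psi(x)=V(x)$ and $d\psi(x)=P(y,t_*)$.
\end{lemma}

\begin{proof}
\textbf{Step 1: Uniqueness.}
The tail of a minimizer is a minimizer, so $(y,t)$ is optimal for $x_t$. Take any minimizer from $x_t$, and precede it by the given arc from $x$ to $x_t$. The result is a minimizer from $x$, hence an extremal. It shares its state and control with the given extremal for a time $t_*-t>0$. By Lemma~\ref{lem:consequences}(a) the two coincide. So $(y,t)$ is the only optimal parameter of $x_t$.

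\textbf{Step 2: Upper supports.}
Fix a small $t_1\in(0,t_*)$ such that $dE$ is invertible on $\{y\}\times[0,t_1]$. Then $V$ is smooth near $x_{t_1}$. For $t\in[t_1,t_*]$ and $x'$ near $x_t$, apply to $x'$ the open-loop control that takes $x_t$ to $x_{t_1}$. Let $\psi_t(x')$ be the resulting cost plus the value of $V$ at the endpoint. This function is smooth in $(t,x')$, and $\psi_t\ge V$ with equality at $x_t$.

The differential of the cost-to-go under a fixed control solves the linear costate equation in \eqref{eq:extremal}. At $t=t_1$ it equals $dV(x_{t_1})=P(y,t_1)$. Hence $d\psi_t(x_t)=P(y,t)$, and $\psi:=\psi_{t_*}$ proves the last assertion.

\textbf{Step 3: No focal points.}
Suppose $dE(y,t)$ is singular for some $t<t_*$, and let $t_0>t_1$ be the smallest such $t$. For $0<t<t_0$, the point $x_t$ is regular, so $V$ is smooth near it.

Apply Lemma~\ref{lem:consequences}(b) to the arc from $x$ to $x_{t_0}$. For $t\le t_0$, follow each trajectory provided by that lemma with the open-loop control that takes $x_{t_0}$ to $x_t$. The flow of this control is a local diffeomorphism. We obtain a function $\chi_t(x')$, smooth in $(t,x')$ near $(t_0,x_{t_0})$, which is the cost of a trajectory from $x$ to $x'$ and satisfies $\chi_t(x_t)=V(x)-V(x_t)$. Therefore
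\[
V(x)-\chi_t\ \le\ V\ \le\ \psi_t\qquad\text{near }x_t,
\]
with equality at $x_t$. In a chart about $x_{t_0}$, the Hessian $D^2V(x_t)$ lies between the Hessians of these two supports. So it stays bounded as $t\uparrow t_0$.

Since $P=dV\circ E$ near $(y,t)$, there is a constant $C$ with $|dP\,e|\le C|dE\,e|$ for all tangent vectors $e$ at $(y,t)$, for $t<t_0$ close to $t_0$. By continuity this also holds at $t_0$. A nonzero vector in the kernel of $dE(y,t_0)$ is thus in the kernel of $d(E,P)$. But $(E,P)$ is an immersion at $(y,0)$, and
\[
(E,P)(y',t_0+t')=\Phi_{-t_0}\bigl((E,P)(y',t')\bigr),
\]
so it is an immersion at $(y,t_0)$. This contradiction completes the proof.
\end{proof}

\subsection{The switching set}

Define
\[
S:=Z\cup(\Omega\setminus\mathcal R).
\]

\begin{lemma}[Closedness and size of the switching set]\label{lem:size}
The set $S$ is closed, and $\dim_H S\le n-1$.
\end{lemma}

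\begin{proof}
The complement $T\cup\mathcal R$ is open by Lemma~\ref{lem:optimal}(c).

For a $C^k$ map between $n$-manifolds, the critical values have zero Hausdorff measure in dimension $n-1+1/k$ \cite[3.4.3]{Fed}. So the critical values of $E$ have dimension at most $n-1$.

Cover the noncritical points of $E$ by countably many open sets on which $E$ is a diffeomorphism. Let $V_j:=J\circ E^{-1}$ be the corresponding smooth functions. A point $x\in\Omega\setminus\mathcal R$ that is not a critical value has two different optimal parameters. Their covectors at $x$ differ, since otherwise the extremals would coincide and would first meet $T$ at the same point and time. By \eqref{eq:dJ}, $x$ lies in
\[
\{V_i=V_j,\ dV_i\ne dV_j\}
\]
for some $i,j$. These sets are countably many smooth hypersurfaces.
\end{proof}

For $x\in\Omega$, consider the controls $\hat u(x,P(y,t))$, where $(y,t)$ ranges over the optimal parameters of $x$. By Lemma~\ref{lem:optimal}, they form a nonempty compact set, and this set-valued map has closed graph. Let $\kappa_V(x)$ be its lexicographically smallest element. Then $\kappa_V$ is Borel. On $\mathcal R\cap\Omega$ it equals the smooth map $\hat u(\cdot,dV)$.

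\begin{lemma}[No sliding]\label{lem:sliding}
Every minimizer from $x\in\Omega$ is a solution of $f(\cdot,\kappa_V)$ until it reaches $T$. Conversely, every solution $x(\cdot):[0,t_1]\to\Omega$ of this field is an initial part of a minimizer. In particular, $x(t)\in\mathcal R$ for $0<t\le t_1$.
\end{lemma}

\begin{proof}
The first claim follows from Lemma~\ref{lem:segment}.

The function $V$ is continuous. At each point of $\Omega$ it has a smooth upper support, and the differentials of these supports are locally bounded by Lemma~\ref{lem:optimal}(b). So the upper right Dini derivatives of $V$ along unit-speed segments in a chart are locally bounded above. Hence $V$ is locally Lipschitz on $\Omega$, and $t\mapsto V(x(t))$ is absolutely continuous.

Let $t$ be an interior time at which this function is differentiable and the differential equation holds. Choose an optimal parameter of $x(t)$ that realizes $\kappa_V(x(t))$. Let $p$ be its covector and $\psi$ its upper support. The function $(\psi-V)\circ x$ has a local minimum at $t$, so \eqref{eq:speed} gives
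\[
\frac{d}{dt}V(x(t))=\ip{p}{\dot x(t)}=-L\bigl(x(t),\kappa_V(x(t))\bigr).
\]
Thus the solution has cost $V(x(0))-V(x(t_1))$. Following it by a minimizer from $x(t_1)$ gives a minimizer from $x(0)$. The last claim follows from Lemma~\ref{lem:segment}.
\end{proof}

\subsection{Final proof of Theorem \ref{thm:drift}}

\begin{proof}
\textbf{Step 1: Joining the two feedbacks.}
Extend $\kappa_T$ smoothly to $\Mo$. At $y\in\Sigma$ we have $dV=s(y)\,d\varphi$, so $dV(f(\cdot,\kappa_T))<0$ there. Choose a compact neighborhood $K_y\subset T\cup\mathcal R$ of $y$ and $\sigma_y\in(0,1]$ such that
\[
dV\bigl(f(\cdot,\kappa_T)\bigr)\le-\sigma_y\qquad\text{on }K_y\setminus T .
\]
By \eqref{eq:speed}, the same bound holds for $\kappa_V$, and hence for every convex combination of the two feedbacks.

Choose a time $t_y\in(0,\min_{K_y}\tau]$ and an open neighborhood $U_y$ of $y$ such that no trajectory from $U_y$ leaves $K_y$ within time $t_y$, and $V<\sigma_yt_y$ on $U_y$. The set $\mathcal N:=T\cup\bigcup_yU_y$ is an open neighborhood of $T$ that does not meet $S$. Take a smooth $\theta:\Mo\to[0,1]$ that equals $1$ near $T$ and whose support in $\Mo$ lies in $\mathcal N$. Define
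\[
\kappa:=
\begin{cases}
0&\text{on }Z,\\
\kappa_T&\text{on }T,\\
\theta\kappa_T+(1-\theta)\kappa_V&\text{on }\Omega .
\end{cases}
\]
This feedback is Borel, takes values in $\B$, and is smooth on $M\setminus S$. The closed-loop field vanishes on $Z$. By Lemma~\ref{lem:size}, $S$ is closed and $\dim_HS\le n-1$.

\textbf{Step 2: Convergence and repulsion.}
A solution starting in $\Mo$ passes through the following phases, beginning with the one that contains its initial point $x$.

\emph{(i) $x\in\Omega\setminus\supp\theta$.} On this open set $\kappa=\kappa_V$. By Lemma~\ref{lem:sliding}, solutions exist, and each lies in $\mathcal R$ at small positive times. The field is smooth there, so the solution continues along a minimizer until it meets $\supp\theta\subset\mathcal N$. During this phase it stays in $Q(x)$ and avoids $S$ at positive times.

\emph{(ii) $x\in U_y\setminus T$ for some $y$.} The solution stays in $K_y$ for time $t_y$. While it is outside $T$, the value $V$ decreases at rate at least $\sigma_y$. So it reaches $T$ before time $t_y$, within $Q(x)$ and without meeting $S$.

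\emph{(iii) $x\in T$.} The solution is the orbit of the trap. It stays in $T$ until it reaches a target in finite time.

\textbf{Step 3: Stability.}
Phases (i) and (ii) each increase $\rho$ by a factor of at most $1.1$, and $T$ is stable. So for every $\varepsilon>0$ there is $\delta>0$ such that a solution starting in $\{0<\rho<\delta\}$ stays in $\{\rho<\varepsilon\}$ until it reaches $Z$.

It remains to show that no solution leaves $Z$. Suppose $x(0)\in Z$ and $x(t_1)\notin Z$. Let $t_0$ be the last time before $t_1$ at which the solution is in $Z$. Apply the preceding estimate with initial times $t\downarrow t_0$. It gives $\rho(x(t_1))<\varepsilon$ for every $\varepsilon>0$, a contradiction.

Thus every maximal solution is defined on $[0,\infty)$ and is eventually constant at a target. For small $\varepsilon$, the set $\{\rho<\varepsilon\}$ is a disjoint union of balls about the targets, so each target is stable. All four properties in Definition~\ref{def:srs} hold.
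\end{proof}

\section{Proofs of Theorems \ref{thm:srs} and \ref{thm:smooth}}\label{app:damping}

The vector bundle $\Delta$ is spanned by finitely many global smooth sections $f_1,\dots,f_m$. Put $f_0=0$. Iterated brackets of sections of $\Delta$ are combinations, with smooth coefficients, of the $f_i$ and their iterated brackets, so (A1) holds. By the Chow--Rashevskii theorem, any two points of a connected open set can be joined within that set by a trajectory. This gives (A2) and (A3).

Let $\kappa$ and $S$ be given by Theorem~\ref{thm:drift}, and put $X_0:=\sum_i\kappa_if_i$. This is a section of $\Delta$ that is SRS for $(Z,S)$. We obtain the two theorems by damping it on $Z$ and on $S$, respectively.

\begin{proof}[Proof of Theorem~\ref{thm:srs}]
Let $\eta:M\to[0,1]$ be smooth with zero set $Z$, and put $X:=\eta X_0$. Near $Z$ we have $|X|\le C\rho$. By Gr\"onwall's inequality, no solution of $X$ enters or leaves $Z$ in finite time.

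Outside $Z$, the time change $s(t)=\int_0^t\eta(x(t'))\,dt'$ is $C^1$ with positive derivative. It identifies solutions of $X$ with solutions of $X_0$ before their arrival at $Z$. On each compact arc of the latter, $\eta$ is bounded away from zero, so $X$ traverses that arc in finite time. Hence every maximal solution of $X$ that starts outside $Z$ is defined for all $t\ge0$, converges to a target, and avoids $S$ for $t>0$. Existence and stability pass from $X_0$ to $X$ because the paths are the same.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Choose smooth functions $\beta_j\ge0$, $j\ge1$, with compact supports in $M\setminus S$, such that the sets $\{\beta_j>0\}$ cover $M\setminus S$. Each $\beta_j\kappa$ is smooth on $M$. Choose $\varepsilon_j>0$ so that $\varepsilon_j\beta_j$ and $\varepsilon_j\beta_j\kappa$ have $C^j$ norm at most $2^{-j}$. Then $\eta:=\sum_j\varepsilon_j\beta_j$ and $\eta\kappa$ are smooth, and the zero set of $\eta$ is $S$.

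Put $Y:=\eta X_0$, a smooth section of $\Delta$. The field $X_0$ has no zero outside $Z$, since all its solutions converge to $Z$. So the zero set of $Y$ is exactly $S$.

For $x\notin S$, the $X_0$-orbit of $x$ stays outside $S$ until it arrives at a target $z$. The field $Y$ traverses each compact arc of this orbit in finite time, and by uniqueness it does not reach its own zero $z$. So the $Y$-orbit of $x$ is defined for all $t\ge0$ and converges to $z$. Stability passes from $X_0$ to $Y$, because the points of $S$ are at rest and all other paths are unchanged.

Let $\mathcal A_z$ be the set of points of $M\setminus S$ whose orbit converges to $z$. By stability, it contains $U\setminus S$ for some open neighborhood $U$ of $z$, and $U\setminus S$ is nonempty because $S$ has measure zero. A point belongs to $\mathcal A_z$ exactly when its orbit enters the open set $U\setminus S$. Hence $\mathcal A_z$ is open.
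\end{proof}

\end{document}
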